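\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Which Review Mechanisms Stay Truthful Under Resubmission?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conference that asks an author to rank her submissions would like honesty to be her best response. Recent work achieves this with sequential review mechanisms, which go down the ranking and may stop after poor scores. However, the guarantee concerns one conference, and papers that are rejected or never reached come back at the next. In this paper, we determine which mechanisms remain truthful under resubmission. We consider all mechanisms, sequential or not, that reject papers with very low scores. Up to equality of acceptance probabilities, two kinds survive: parallel review, which ignores the ranking, and memoryless sequential review in which every rejection ends the process. We further show that 1) parallel review loses $\Theta(T)$ conference utility over $T$ conferences, whereas stopping at the first rejection loses $\Theta(\log T)$ with a suitable threshold, the best order among the surviving mechanisms; and 2) stopping at the first rejection stays truthful across conferences with arbitrary thresholds if and only if the review noise is logistic.
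\end{abstract}

\section{Introduction}

Review scores are noisy, and authors know things about their papers that reviewers do not. Su \cite{su} showed that an author with several submissions can be induced to rank them honestly if her utility is convex in the scores. Zhang, Schoenebeck and Su \cite{zss} treat the author who cares about acceptances. Their \emph{naive sequential review mechanism} reviews her papers in the reported order and stops at the first rejection. Since this is harsh, they develop a large family of more forgiving truthful mechanisms. The \emph{coin-flip mechanism} sometimes continues after a rejection, and the \emph{credit pool mechanism} lets high scores pay for later low ones.

Sequential review saves work by turning papers away unread. What happens to those papers? In \cite{zss} the game ends, but in practice they are resubmitted. The ranking then decides both what is accepted now and what the author still holds next time. Under a credit pool, for example, she may want to keep an outstanding paper back until she has weaker papers for it to carry.

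This raises a question that a single conference does not: \emph{which review mechanisms are still truthful when there is a next conference?} We find that the forgiving mechanisms fail and the naive one survives. Moreover, apart from a small family around the naive mechanism, no other way of using the ranking survives.

\subsection{Contributions and Results}

\paragraph{Resubmission-proof mechanisms.}
We call a mechanism resubmission-proof if submitting all pending papers in their true order is always optimal. Our main result (Theorem~\ref{thm:main}) classifies these mechanisms, assuming only that a lone paper can be accepted and that very low scores are rejected. The probability of accepting the $i$th listed paper, given the scores, must be either
\[
A(r_i)\qquad\text{or}\qquad \theta\,P(r_i)\prod_{j<i}C(r_j)\quad\text{with } C\le P,
\]
and we give the exact monotonicity condition on $(P,C)$. Sequential review is thus a conclusion of the theorem and not a hypothesis. The threshold mechanisms evaluated in \cite{zss} have a continuation threshold weakly \emph{below} the acceptance threshold. Resubmission forces it to be weakly \emph{above}, unless it is $-\infty$.

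\paragraph{Conference utility in the long run.}
Under parallel review, a persistent author eventually gets every paper accepted. Under the naive mechanism she can incur only one rejection per conference, and she spends it on her best papers. A sharp quality cutoff emerges, however noisy the reviews are. With the cutoff placed at zero, the loss over $T$ conferences is $(K+o(1))\ln T$ for an explicit $K$, and no mechanism in our classification has a loss of smaller order (Theorem~\ref{thm:loss}).

\paragraph{Conferences with different thresholds.}
If some conferences are more lenient than others, an author might save particular papers for particular venues. Under the naive mechanism, logistic noise is exactly the case in which this never pays (Theorem~\ref{thm:logistic}).

\section{Related Works}

The closest work is \cite{zss}, which gives a sufficient condition for truthfulness at one conference. For the isotonic mechanism, Su \cite{su} shows that truthful messages must be built from pairwise comparisons, and Wen et al.\ \cite{wen} remove convexity when an author nominates one paper for an award. Lawford \cite{lawford} studies submission quotas as a way to make authors select their best work. These models have one round. In the economics of delegation, Frankel \cite{frankel} shows that rankings and quotas are robust to unknown preferences of the agent.

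Zhang, Yu, Schoenebeck and Kempe \cite{zysk} study the resubmission of a single paper. There, a de facto quality threshold arises because an impatient author takes an outside option. Our cutoff needs neither impatience nor an outside option, since it comes from competition among the author's own papers.

Our positive results borrow from queueing theory. The proof of sufficiency is the work-conservation argument for the $c\mu$ rule \cite{bvw,sy}. The emergence of a cutoff in an overloaded priority queue is known: Formentin and Swart \cite{fs} analyze it through reflected random walks, as we do. A logarithmic loss from items near a cutoff also occurs in the multisecretary problem \cite{bray}. Our main contribution goes in the opposite direction: incentives alone force a review mechanism to behave like such a queue, or else to ignore the ranking. We know of no earlier result of this kind.

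\section{Model}

A \emph{mechanism} receives an ordered list of any number $m$ of papers, with scores $r\in\R^m$, and accepts a possibly random subset. Let $\alpha_i^m(r)$ be the probability that position $i$ is accepted. Skipping a review amounts to ignoring a score. Conferences $t=1,2,\dots$ run the same mechanism independently, with no record of earlier submissions.

\begin{definition}
A mechanism is \emph{selective} if $\alpha_1^1$ is not almost everywhere zero, and $\alpha_i^m(r)\le\eta(r_i)$ for all $i,m,r$, for some function $\eta:\R\to[0,1]$ with $\eta(r)\to0$ as $r\to-\infty$.
\end{definition}

For example, all the mechanisms of \cite{zss} mentioned above are selective when they use a finite acceptance threshold.

An author has finitely many papers. Paper $i$ has a quality $q_i\in\R$ and a release time, from which it is \emph{pending} until accepted. At each conference she submits an ordered list of some of her pending papers. Each submission receives a fresh score $q_i+\xi$, where $\xi$ is an independent draw from the noise distribution $G$. She knows $G$, the qualities and the release times, and she sees past scores and decisions. If paper $i$ is accepted at conference $T_i$, her utility is
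\[
\E\sum_i u(q_i)\,d(T_i),
\]
where papers that are never accepted contribute zero. As in \cite{zss}, the reward $u$ is non-negative and non-decreasing. The time preference $d$ is non-negative and non-increasing. Examples are geometric discounting, $d(t)=\delta^t$, and a deadline, $d(t)=\mathbf 1[t\le T]$. The \emph{truthful strategy} always submits all pending papers in decreasing order of quality, breaking ties in a fixed way.

\begin{definition}
A mechanism is \emph{resubmission-proof} if the truthful strategy is optimal for every collection of papers, every $u$ and $d$, and every $G$ with a density.
\end{definition}

With deadline $T=1$, this is truthfulness for an author who knows her qualities and may also withhold papers. Under sequential review, withholding adds nothing at a single conference, because ranking a paper last is at least as good.

For a function $F$ of scores, $\bar F(\mu_1,\dots,\mu_m)$ denotes its mean under independent scores with laws $\mu_1,\dots,\mu_m$. When $G$ is fixed, a quality $q$ used as an argument stands for the law of $q+\xi$.

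\section{Resubmission-Proof Review Mechanisms}

This section states the classification, proves its two directions, and then shows how several natural mechanisms fail.

\subsection{The Chain Mechanism Framework}

A \emph{parallel mechanism} accepts each paper independently with probability $A(r_i)$, for some function $A$.

\begin{definition}
A \emph{chain mechanism} has a parameter $\theta\in(0,1]$ and functions $0\le C\le P\le1$. With probability $1-\theta$ the conference is closed and rejects everything. Otherwise it goes down the list. On a paper with score $r$, it
\begin{itemize}
\item accepts and continues with probability $C(r)$;
\item accepts and stops with probability $P(r)-C(r)$;
\item rejects and stops with probability $1-P(r)$.
\end{itemize}
Papers that are not reached are rejected. The mechanism is \emph{regular} if $P$ is non-decreasing and $1-C=\zeta P+H$ for a constant $\zeta\ge0$ and a non-increasing function $H\ge0$.
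\end{definition}

Regularity holds whenever $P$ and $C$ are both non-decreasing. The naive mechanism has $\theta=1$ and $C=P$. A quota of one paper has $C=0$. We are ready to state the classification.

\begin{theorem}\label{thm:main}
Parallel mechanisms and regular chain mechanisms are resubmission-proof. Conversely, the acceptance probabilities $\alpha_i^m$ of any selective resubmission-proof mechanism agree almost everywhere with those of a parallel mechanism or a regular chain mechanism.
\end{theorem}

\begin{corollary}\label{cor:det}
Up to null sets of scores, a deterministic selective mechanism is resubmission-proof if and only if it is parallel, or there are thresholds $\tau_{acc}\in\R$ and $\tau_{rev}\in[\tau_{acc},\infty]$ such that it accepts position $i$ exactly when $r_i\ge\tau_{acc}$ and $r_j\ge\tau_{rev}$ for all $j<i$.
\end{corollary}

\begin{proof}
A deterministic mechanism is determined by its acceptance probabilities, which are $0$ or $1$. In the chain case, normalize so that $\sup P=1$. Then $\theta=1$ and $P,C$ are indicators. Regularity and selectivity give $P=\mathbf 1[r\ge\tau_{acc}]$ with $\tau_{acc}$ finite. On $[\tau_{acc},\infty)$ the function $C=1-\zeta-H$ is non-decreasing, and elsewhere it is zero. Conversely, these mechanisms are regular chains.
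\end{proof}

\subsection{Sufficiency}\label{sec:suff}

At a high level, a chain mechanism is a server that completes one unit of work, namely one stop, per open conference. Better papers need less work, so the author wants them served first.

\begin{proof}[Proof of the first part of Theorem~\ref{thm:main}]
The functions $u$ and $d$ are non-negative combinations of step functions, or limits of such. It therefore suffices to show that the truthful strategy maximizes the expected number of papers of quality at least $x$ accepted by time $T$. For a parallel mechanism this is clear, as the papers do not interact.

For a regular chain, put $p=\bar P$, $c=\bar C$ and $w=(1-c)/p$. Then $p$ is non-decreasing in quality, and $w=\zeta+\bar H/p$ is non-increasing where $p>0$. Papers with $p=0$ are never accepted and are truthfully listed last, so we need not count them. Number the other papers of quality at least $x$ in the truthful order, so that $w_1\le\dots\le w_n$.

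We couple all strategies by drawing in advance the open conferences and, for each paper, the outcomes of its successive reviews. Let $W_i$ be the number of stops in the sequence of paper $i$, up to and including its first acceptance. Let $D_i(t)$ be the number of conferences up to $t$ that paper $i$ stops. Each review stops with probability $1-c_i$ and accepts with probability $p_i$, independently of the past. Hence, under every strategy,
\begin{equation}\label{eq:wald}
\E D_i(T)=w_i\Pr(\text{$i$ is accepted by time $T$}).
\end{equation}
Fix $k$. Let $Y_t=\sum_{i\le k}D_i(t)$, and let $R_t$ be the sum of $W_i$ over the papers $i\le k$ released by time $t$. Every strategy satisfies
\begin{equation}\label{eq:lindley}
Y_t\le\min\{Y_{t-1}+\mathbf 1[t\text{ is open}],\ R_t\}.
\end{equation}
The truthful strategy attains equality. Indeed, its list begins with the pending papers among $1,\dots,k$. If none of them stops an open conference, then all of them are accepted without a stop, so $Y_{t-1}=R_t$. By induction on $t$, the truthful strategy maximizes $\sum_{i\le k}D_i(T)$ for every $k$ and every realization.

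Papers with $w_i=0$ have $D_i=0$, and the truthful strategy gets them accepted at the first open conference after release. By \eqref{eq:wald}, the other papers contribute $\sum_i\E D_i(T)/w_i$. Since $1/w_i$ is non-increasing, this is a non-negative combination of the partial sums just maximized.
\end{proof}

\subsection{Necessity}

Fix a selective resubmission-proof mechanism. We first show that it must be sequential, and then find a dichotomy for two papers. The key step is a conservation law that extends the two-paper behavior to all lists. We repeatedly use \emph{Gaussian completeness}: if $F:\R^m\to\R$ is bounded and $\E F(q+\xi)=0$ for a standard Gaussian vector $\xi$ and all $q$ in a non-empty open set, then $F=0$ almost everywhere. This is the uniqueness theorem for Laplace transforms.

Write $A=\alpha_1^1$ and $a(q)=\bar A(q)$. If $G$ has an everywhere positive density, then $a>0$.

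\begin{lemma}\label{lem:seq}
Almost everywhere, $\alpha_i^m(r)=\alpha_i^i(r_1,\dots,r_i)$.
\end{lemma}

\begin{proof}
Take $G=\N(0,1)$, qualities $q_1>\dots>q_m>z$, and $u=\mathbf 1[q\ge q_k]$. Let $V$ and $V^+$ be the expected numbers of acceptances in the first $k$ positions of the lists $(q_1,\dots,q_m)$ and $(q_1,\dots,q_m,z)$. With one conference the author could withhold $z$, so $V^+\ge V$.

Now release $z$ at time $1$ and the others at time $2$, with deadline $2$. The truthful strategy earns $a(z)V+(1-a(z))V^+$, while withholding $z$ at time $1$ earns $V^+$. So $V\ge V^+$. Equality for every $k$, together with completeness, gives $\alpha_i^{m+1}(r)=\alpha_i^m(r_1,\dots,r_m)$ for $i\le m$.
\end{proof}

We now write $\alpha_i(r_1,\dots,r_i)$ for this function. Null sets play no role, since all score laws below have densities.

\begin{lemma}\label{lem:two}
One of the following holds almost everywhere: (I) $\alpha_2(r_1,r_2)=A(r_2)$; (II) $\alpha_2(r_1,r_2)\le A(r_1)$.
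\end{lemma}

\begin{proof}
Take $G=\N(0,1)$ and $u\equiv1$. The set of pairs $y>z$ with $a(y)>a(z)$ is open, and it is non-empty because $a(z)\to0$ as $z\to-\infty$. For such a pair let $f_y=1-a(y)$ and $f_z=1-a(z)$, so that $f_y<f_z$. Let $b=a(z)-\bar\alpha_2(y,z)$. Let $V_T$ be the expected number of papers still pending after $T$ truthful conferences, starting with both. Paper $z$ is rejected with probability $f_z+b$ while $y$ is pending, and with probability $f_z$ afterwards.

Suppose $b<0$. Then $V_T\le f_y^T+(f_z+b)f_z^{T-1}<f_z^T$ for large $T$. Release $y$ at time $1$ and $z$ at time $2$, with deadline $T+1$. The truthful strategy leaves $a(y)f_z^T+f_yV_T$ papers pending, while withholding $y$ once leaves only $V_T$. This is a contradiction.

If $b=0$ on the whole open set, completeness gives (I). Otherwise $b>0$ for some pair, and then $V_T\ge(f_z+b)f_z^{T-1}$. Let $\gamma$ be the probability that the list $(z,y)$ has $z$ rejected and $y$ accepted. Suppose $\gamma>0$, and let the author always list $z$ first. After $T$ conferences, $z$ is pending with probability $f_z^T$. Paper $y$ is pending with probability at most $g^T+Tg^{T-1}$, where $g=\max(f_z-\gamma,f_y)<f_z$. The total is $(1+o(1))f_z^T$, which is less than $V_T$ for large $T$. Hence $\gamma=0$. As the Gaussian density is positive, for almost all score pairs the second paper is accepted only if the first is. This gives (II).
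\end{proof}

Next we measure how much a list obstructs a paper placed after it. Let $G$ have an everywhere positive density, and let $\nu$ be any score law with a density. For a list $L=(q_1,\dots,q_m)$, define
\[
b_\nu(L)=\bar A(\nu)-\bar\alpha_{m+1}(L,\nu),\qquad \kappa_\nu(q)=\frac{b_\nu(q)}{a(q)},\qquad
h_\nu(L)=\sum_{i=1}^m\bar\alpha_i(q_1,\dots,q_i)\,\kappa_\nu(q_i).
\]
Thus $b_\nu(\emptyset)=0$, and $\kappa_\nu(q)$ is the total obstruction that a lone paper causes before it is accepted.

\begin{lemma}[Conservation law]\label{lem:cons}
(i) If $L$ is strictly decreasing, then $b_\nu(L)=h_\nu(L)$. (ii) If $y>z$, then $h_\nu(y,z)\ge h_\nu(z,y)$.
\end{lemma}

Intuitively, an author who also holds a nearly hopeless paper wants to obstruct it as little as possible. If papers obstructed more together than apart, she would separate them. If they obstructed less, she would wait and submit them together.

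\begin{proof}
Fix $n$ \emph{ordinary} papers with distinct qualities, each released at time $1$ or $2$. For small $\eps>0$, add a \emph{probe}, released at time $t_0\in\{1,2\}$. Its quality $x$ is below all the others and so low that $\bar\eta(x)\le\eps^2$ under $G$. Use the noise $G_\eps$ that is drawn from $G$ with probability $1-\eps$, and otherwise equals $R-x$ with $R\sim\nu$. Let $u\equiv1$, and let the deadline be $T=\lceil\eps^{-1/4}\rceil$. Bars continue to refer to $G$, and implied constants do not depend on $\eps$.

Call a strategy \emph{tame} if it lists the probe last whenever it is pending and, from time $2$ on, submits a non-empty decreasing list of ordinary papers whenever some are pending. The truthful strategy is tame. Let $L_t$ be the list of ordinary papers submitted at time $t$.

The score law of an ordinary paper is within $\eps$ in total variation of its law under $G$. By Lemma~\ref{lem:seq}, position $i$ of $L_t$ is therefore accepted with probability $\bar\alpha_i(L_t)+O(\eps)$. For $i=1$ this is bounded away from zero. So the time needed to clear the ordinary papers has an exponential tail, uniformly in $\eps$, and they contribute $n-o(\eps)$ to the utility of any tame strategy.

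With probability $\eps$ the score of the probe has law $\nu$, and otherwise it is accepted with probability at most $\eps^2$. So a pending probe is accepted at time $t$ with probability $\eps(\bar A(\nu)-b_\nu(L_t))+O(\eps^2)$. It is accepted at all by time $T$ with probability $O(\eps T)$, and $\eps^2T^2=o(\eps)$. The utility of a tame strategy is thus
\[
n+\eps(T-t_0+1)\bar A(\nu)-\eps B+o(\eps),\qquad B=\E\sum_{t\ge t_0}b_\nu(L_t).
\]
Consequently no tame strategy can lower $B$ below its truthful value by a fixed positive amount as $\eps\to0$.

Let $\Delta=b_\nu-h_\nu$. Up to $O(\eps)$, $h_\nu(L_t)$ is the conditional mean of the sum of $\kappa_\nu$ over the ordinary papers accepted at time $t$. Each is accepted exactly once, so
\begin{equation}\label{eq:B}
B=\sum_{j=1}^n\kappa_\nu(q_j)\Pr(\text{$j$ is not accepted before $t_0$})+\E\sum_{t\ge t_0}\Delta(L_t)+O(\eps).
\end{equation}

(i) We use induction on the length $m$ of $L$. For $m\le1$, $\Delta(L)=0$ by definition. For $m\ge2$, take the papers of $L$ as the ordinary papers, and take $t_0=1$. For a tame strategy that uses only decreasing lists, \eqref{eq:B} and the induction hypothesis give
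\[
B=\sum_j\kappa_\nu(q_j)+\Delta(L)\,N+O(\eps),
\]
where $N$ is the expected number of times that $L_t=L$.

\emph{Case 1: $\Delta(L)>0$.} Release everything at time $1$. The truthful strategy has $N\ge1$. Withholding $q_m$ for as long as all $m$ papers are pending gives $N=0$, a contradiction.

\emph{Case 2: $\Delta(L)<0$.} Release $q_1$ at time $1$ and the other ordinary papers at time $2$. Let $N_\eps$ be the truthful value of $N$ from the state in which all $m$ papers and the probe are pending, so $1\le N_\eps=O(1)$. The truthful strategy has $N=(1-a(q_1))N_\eps+O(\eps)$. Withholding $q_1$ at time $1$ gives $N=N_\eps+O(\eps)$. This lowers $B$ by at least $a(q_1)|\Delta(L)|-O(\eps)$, again a contradiction.

(ii) Release $y$ and $z$ at time $1$, and take $t_0=2$. Submit them in either order at time $1$, and be truthful afterwards. By (i) and \eqref{eq:B}, $B=\kappa_\nu(y)+\kappa_\nu(z)-h_\nu(L_1)+O(\eps)$. The truthful order must therefore maximize $h_\nu(L_1)$.
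\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:main}]
In case (I), $\kappa_\nu\equiv0$. Lemma~\ref{lem:cons}(i) with $G=\N(0,1)$ and $\nu=\N(x,1)$ gives $\bar\alpha_{m+1}(L,x)=a(x)$ for all $x$ and all strictly decreasing $L$. By completeness, $\alpha_{m+1}(r)=A(r_{m+1})$, as in a parallel mechanism.

Now assume (II). For score laws with $\bar A(\nu)>0$, let
\[
\sigma(\mu,\nu)=1-\bar\alpha_2(\mu,\nu)/\bar A(\nu).
\]
Then $\kappa_\nu(q)=\bar A(\nu)\sigma(q,\nu)/a(q)$, and Lemma~\ref{lem:cons}(ii) rearranges to
\begin{equation}\label{eq:sigma}
\sigma(z,y)\,\sigma(y,\nu)\ \ge\ \sigma(y,z)\,\sigma(z,\nu)\qquad(y>z).
\end{equation}
Let $\mu=\N(y,1)$, and let $\nu,\nu'$ be Gaussians of variance one. Choose $z<y$ so low that $\bar\eta(\N(z,1))\le\eps^2$. Apply \eqref{eq:sigma} to the noise that is $\N(0,1)$ with probability $1-\eps$, and otherwise $R'-z$ with $R'\sim\nu'$. As $\eps\to0$, the score law of $y$ tends to $\mu$ in total variation, and
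\[
a(z)=\eps\bar A(\nu')+O(\eps^2),\qquad \bar\alpha_2(y,z)=\eps\,\bar\alpha_2(\mu,\nu')+O(\eps^2).
\]
Hence $\sigma(y,\nu)\to\sigma(\mu,\nu)$ and $\sigma(y,z)\to\sigma(\mu,\nu')$. By (II), $\bar\alpha_2(z,\cdot)\le a(z)\to0$, so $\sigma(z,y)$ and $\sigma(z,\nu)$ tend to $1$. We obtain $\sigma(\mu,\nu)\ge\sigma(\mu,\nu')$, and by symmetry these are equal.

Return to $G=\N(0,1)$. Define the bounded function $C(r)=\E\,\alpha_2(r,\xi)/a(0)$, and let $c=\bar C$. We have shown that $\sigma(y,x)=\sigma(y,0)=1-c(y)$ for all $x,y$. Lemma~\ref{lem:cons}(i) now reads
\[
\bar\alpha_{m+1}(L,x)=a(x)\Big(1-\sum_{i\le m}\frac{\bar\alpha_i(q_1,\dots,q_i)}{a(q_i)}\,(1-c(q_i))\Big).
\]
By induction on $m$ the sum telescopes, and $\bar\alpha_{m+1}(L,x)=a(x)\prod_{i\le m}c(q_i)$. Completeness gives
\[
\alpha_i(r)=A(r_i)\prod_{j<i}C(r_j)\quad\text{almost everywhere}.
\]
Let $\theta=\operatorname{ess\,sup}A$ and $P=A/\theta$. By (II), $C(r_1)A(r_2)\le A(r_1)$, so $C\le P$ almost everywhere. These are the acceptance probabilities of a chain mechanism. Its regularity follows from truthfulness at a single conference, as we verify in Appendix~\ref{app:reg}.
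\end{proof}

\subsection{Non-truthful Examples}

\paragraph{Quotas.} Reviewing the top $k\ge2$ papers independently has $\alpha_2=A(r_2)$ but $\alpha_{k+1}=0$. By Theorem~\ref{thm:main}, a selective mechanism of this form is not resubmission-proof.

\paragraph{The credit pool.} Let the pool start at $0$, let a score $r$ add $r-2$ to it, and continue while it is non-negative. Accept the reviewed papers with $r\ge0$. This is truthful at one conference \cite{zss}. Suppose the noise is negligible and the deadline is $2$. The author has papers of quality $k+5/2$ and $-1$ at time $1$, and $k+1$ new papers of quality $1$ at time $2$. Honesty gets two papers accepted. Listing the bad paper first at time $1$ keeps the outstanding one unread, and it then carries all the new papers. This gets $k+2$ accepted.

\paragraph{The coin-flip mechanism.} This mechanism accepts with probability $P(r)$, always continues after an acceptance, and continues after a rejection with a probability that depends on the score. Its failure needs no deadline, no withholding and no special noise. The proof is in Appendix~\ref{app:flood}.

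\begin{prop}\label{prop:coin}
Let $G$ have an everywhere positive density, and let $P(r)\to1$ as $r\to\infty$. Suppose that a coin-flip mechanism stops with positive probability, and also continues after a rejection with positive probability. Then some author with $u\equiv1$ and geometric discounting strictly gains by misreporting her ranking once.
\end{prop}

\section{Evaluating the Naive Mechanism in the Long Run}

We now ask what the surviving mechanisms achieve. Before each conference, the author writes an independent Poisson$(\lambda)$ number of papers. Their qualities are i.i.d.\ with a continuous positive density $f$ on $[q_-,q_+]$, where $q_-<0<q_+$. The noise has a continuous, everywhere positive density, and we also write $G$ for its distribution function. The author is truthful.

As in \cite{zss}, conference utility is the total quality accepted. Its shortfall from the first best after $T$ conferences is
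\[
\mathrm{Loss}(T)=\E\Big[\sum_{\text{pending},\ q_i>0}q_i+\sum_{\text{accepted},\ q_i<0}|q_i|\Big].
\]
Under the naive mechanism with threshold $\tau$, a paper of quality $q$ needs on average
\[
w(q)=\frac{G(\tau-q)}{1-G(\tau-q)}
\]
rejections before it is accepted. The papers above quality $x$ thus demand $\Lambda(x)=\lambda\int_x^{q_+}wf$ rejections per conference, while the supply is one. As $\tau$ increases, $\Lambda(0)$ increases continuously from $0$ to $\infty$, so exactly one threshold has $\Lambda(0)=1$.

\begin{theorem}\label{thm:loss}
(a) The naive mechanism with $\Lambda(0)=1$ has
\[
\mathrm{Loss}(T)=(K+o(1))\ln T,\qquad K=\frac{\int_0^{q_+}w(q)\,(1+2w(q))\,f(q)\,dq}{2f(0)\,w(0)^2}.
\]
(b) Every selective resubmission-proof mechanism has $\mathrm{Loss}(T)=\Omega(\ln T)$. Every selective parallel mechanism has $\mathrm{Loss}(T)=\Theta(T)$.
\end{theorem}

We defer the proof to Appendix~\ref{app:loss}. Intuitively, a paper below the cutoff is read only when the queue of better papers empties, and that queue is overloaded. Noise then affects how long a good paper waits, but hardly affects which papers get in. The review burden is also small: it exceeds the number of acceptances by at most one per conference.

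\section{Conferences With Different Thresholds}

So far all conferences were identical. Suppose now that conference $t$ runs the naive mechanism with its own threshold $\tau_t\in\R$, known to the author.

\begin{theorem}\label{thm:logistic}
Let $G$ have an everywhere positive density. The truthful strategy is optimal for all threshold sequences, collections of papers, $u$ and $d$ if and only if $G$ is logistic, that is, $G(x)=1/(1+e^{-(x-m)/s})$ for some $m\in\R$ and $s>0$.
\end{theorem}

The proof is in Appendix~\ref{app:logistic}. With logistic noise, a change of threshold multiplies the rejection odds of every paper by the same factor, so a lenient conference is simply a faster server. With any other noise, including Gaussian noise, some venue gives a weaker paper a comparative advantage.

\section{Limitations, Discussions, and Future Work}

\paragraph{The strength of the requirement.}
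The necessity proof uses deadlines, withholding and a range of noise distributions, and some of its gains are small. If only geometric discounting and reordering are allowed, Proposition~\ref{prop:coin} still excludes the coin-flip mechanisms, but we do not know the full class. For randomized mechanisms, we classify the acceptance probabilities and not the correlations between decisions.

\paragraph{What the author knows.}
We assume a single author who knows her qualities and does not revise her papers. An author who learns from reviews has a further reason to reorder, which we do not treat.

\paragraph{Memory across conferences.}
The threshold in Theorem~\ref{thm:loss} depends on $\lambda$ and $f$. At a common threshold, more prolific authors face a higher cutoff. Conferences that share records of past submissions fall outside our classification and might avoid this.

\section{Conclusion}

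We asked whether truthful ranking survives the resubmission of rejected papers. A selective mechanism that uses the ranking must, in its acceptance probabilities, be a memoryless chain that ends at any rejection. The naive sequential mechanism is the basic example, and with the right threshold it reduces the long-run loss from linear to logarithmic.

\appendix

\section{Proofs in Section 4}

\subsection{Regularity of the Chain}\label{app:reg}

Let $S=1-C$. With one conference, $u\equiv1$ and two papers $y>z$, truthfulness says that, for every $G$ with a density,
\begin{equation}\label{eq:oneshot}
\bar P(y)\,\bar S(z)\ge\bar P(z)\,\bar S(y).
\end{equation}
Let $\mu$ be uniform on an interval, and let $\mu'$ be its shift by $y>0$. Take $z=0$ and $G=(1-\eps)\N(n,1)+\eps\mu$.

Since $C\le P\le\eta/\theta$, we have $P\to0$ and $S\to1$ at $-\infty$. Letting $n\to-\infty$ in \eqref{eq:oneshot}, dividing by $\eps$ and letting $\eps\to0$ gives $\bar P(\mu')\ge\bar P(\mu)$. Shrinking the interval to Lebesgue points shows that $P$ is non-decreasing off a null set. In particular $P\to1$ at $+\infty$.

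The choice $\eps=1$ shows in the same way that $S/P$ is non-increasing where $P>0$. So $S$ has a limit $\zeta\ge0$ at $+\infty$.

Finally, let $n\to+\infty$. The terms of first order in $\eps$ in \eqref{eq:oneshot} give
\[
\bar S(\mu)-\zeta\bar P(\mu)\ge\bar S(\mu')-\zeta\bar P(\mu').
\]
Thus $H=S-\zeta P$ is non-increasing off a null set. It tends to $0$ at $+\infty$, so it is non-negative. Right-continuous versions of $P$ and $H$ define a regular chain mechanism. \qed

\subsection{The Coin-Flip Mechanism}\label{app:flood}

Let $p(q)$ and $s(q)$ be the probabilities that a reviewed paper is accepted and that it stops the process. Put $c=1-s$ and $w=s/p$. As in \eqref{eq:wald}, the expected number of stops that a paper causes is $w(q)$ times its probability of acceptance.

\begin{lemma}\label{lem:flood}
Suppose that all conferences from time $t_0$ on use one coin-flip mechanism, possibly the naive one, with $p,s>0$. Consider papers released before $t_0$, and a strategy that is truthful from $t_0$ on. Let $Z$ be the expected sum of $w(q_i)$ over the papers accepted before $t_0$. If some such strategy has a larger $Z$ than the truthful one, then it is strictly better for an author with $u\equiv1$, geometric discounting and suitable further papers released at $t_0$.
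\end{lemma}

\begin{proof}
Release at time $t_0$ another $M$ papers of a quality $x$ below all the original ones. They are listed last and do not affect the originals. The originals are all accepted eventually, so their contribution tends to their number as $\delta\to1$.

The new papers are reached at a conference exactly when no original stops it. They then yield at most $p(x)/s(x)=1/w(x)$ acceptances in expectation, with equality in the limit $M\to\infty$. By dominated convergence, their contribution tends to
\[
\frac1{w(x)}\sum_{t\ge t_0}\delta^t\big(1-\Pr(\text{an original stops conference }t)\big).
\]
The probabilities in this expression sum to $\sum_i w(q_i)-Z$, with $i$ ranging over the originals. So, as $M\to\infty$ and then $\delta\to1$, the difference in utility between two strategies tends to their difference in $Z/w(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coin}]
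The assumptions give $s>0$ and $0<p<c$ at every quality. Also $p(y)/c(y)\to1$ as $y\to\infty$. Using subscripts for arguments, choose $y>z$ with $p_yc_z>p_zc_y$. Release both at time $1$, and take $t_0=3$. Compare honesty with reversing the list at time $1$ only. Here $Z$ equals the expected number of stops at conferences $1$ and $2$, counting a stop at the last listed paper.

Conference $1$ is stopped with probability $1-c_yc_z$ in either order. Draw the outcomes of both papers at that conference in advance. The pending set depends on the order only in two cases.
\begin{itemize}
\item If $y$ would be accepted and $z$ would stop, honesty leaves $\{z\}$ and reversal leaves $\{y,z\}$.
\item If $z$ would be accepted and $y$ would stop, honesty leaves $\{y,z\}$ and reversal leaves $\{y\}$.
\end{itemize}
Reversal therefore increases $Z$ by
\[
p_ys_z(c_z-c_yc_z)-p_zs_y(c_y-c_yc_z)=s_ys_z(p_yc_z-p_zc_y)>0,
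\]
and Lemma~\ref{lem:flood} applies.
\end{proof}

\section{Proofs in Section 5}\label{app:loss}

\begin{proof}[Proof of Theorem~\ref{thm:loss}(a)]
Use the coupling of Section~\ref{sec:suff}. Given $q_i$, the variable $W_i$ is geometric with mean $w(q_i)$ and second moment $w(q_i)(1+2w(q_i))$. Let $S_k(x)$ be the sum of $W_i$ over papers of quality above $x$ released by time $k$, minus $k$. This is a random walk with drift $\Lambda(x)-1$.

Let $X_T(x)$ be the sum of $W_i-D_i(T)$ over the released papers above $x$. Let $I_T(x)$ be the number of conferences up to $T$ that none of them stops. Equality in \eqref{eq:lindley} gives
\[
I_T(x)=-\min_{0\le k\le T}S_k(x),\qquad X_T(x)=\max_{0\le k\le T}\big(S_T(x)-S_k(x)\big).
\]
We use Kac's identity (see \cite{spitzer}): a random walk with integrable i.i.d.\ steps and $S_0=0$ satisfies $\E\max_{0\le k\le T}S_k=\sum_{k=1}^T\E S_k^+/k$. It yields
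\[
\E X_T(x)=\sum_{k=1}^T\frac{\E S_k(x)^+}{k},\qquad \E I_T(x)=\sum_{k=1}^T\frac{\E S_k(x)^-}{k}.
\]
Let $\psi(q)=q/w(q)$, which is continuously differentiable with $\psi(0)=0$. Apply \eqref{eq:wald} conditionally on the qualities and release times. A good paper contributes $\psi(q_i)\E[W_i-D_i(T)]$ to the loss, and a bad paper contributes $-\psi(q_i)\E D_i(T)$. The papers of quality at most $x$ cause $I_T(x)-I_T(q_-)$ stops. Therefore
\[
\mathrm{Loss}(T)=\int_0^{q_+}\psi'(x)\,\E X_T(x)\,dx+\int_{q_-}^0\psi'(x)\,\E[I_T(x)-I_T(q_-)]\,dx.
\]
The fourth central moment of $S_k(x)$ is $O(k^2)$, uniformly in $x$. The drift has the sign of $-x$ and magnitude at least a constant times $|x|$. Since $(Y-m)^+\le Y^4/m^3$ for $m>0$,
\begin{equation}\label{eq:dom}
k^{-1/2}\,\E S_k(x)^{\pm}=O\big(\min\{1,(|x|\sqrt k)^{-3}\}\big)\qquad\text{for }\pm x>0.
\end{equation}
In particular $\E I_T(q_-)=O(1)$. Hence $\mathrm{Loss}(T)=\sum_{k\le T}J_k/k+O(1)$, where
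\[
J_k=\int_0^{q_+}\psi'(x)\,\E S_k(x)^+dx+\int_{q_-}^0\psi'(x)\,\E S_k(x)^-dx.
\]
Substitute $x=h/\sqrt k$. By the Lyapunov central limit theorem, $S_k(x)/\sqrt k$ converges in law to $\N(-\gamma h,v)$, where
\[
\gamma=\lambda f(0)w(0),\qquad v=\lambda\int_0^{q_+}w(1+2w)f.
\]
The moment bound gives uniform integrability, and \eqref{eq:dom} allows dominated convergence in $h$. With $\xi$ standard Gaussian, each integral in $J_k$ thus tends to
\[
\psi'(0)\int_0^\infty\E(\sqrt v\,\xi-\gamma h)^+\,dh=\frac{v}{4\gamma\,w(0)}.
\]
So $J_k\to v/(2\gamma w(0))=K$, which proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}(b)]
Suppose the acceptance probabilities are those of a parallel mechanism. Every new paper is then accepted with probability at least $\min_{[q_-,q_+]}a>0$, so the loss is $\Theta(T)$.

Otherwise, by Theorem~\ref{thm:main}, they are those of a chain mechanism. Give a paper the weight $w=(1-c)/p$, and define $\Lambda$ from $w$ as before. On $[q_-,q_+]$, the functions $p$ and $1-c$ are continuous and positive by selectivity, so $w$ lies between positive constants. Given the past and all arrivals, the expected weight accepted from a list $(q_1,\dots,q_m)$ is
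\begin{equation}\label{eq:cap}
\sum_i\theta\,(1-c(q_i))\prod_{j<i}c(q_j)=\theta\Big(1-\prod_{i\le m}c(q_i)\Big).
\end{equation}
This is at most $\theta$, and it tends to $\theta$ uniformly as $m\to\infty$.

\emph{Case 1: $\Lambda(0)\ge\theta$.} Fix a small constant $x_0>0$. For $T^{-1/2}\le x\le x_0$, let $k=\lfloor x^{-2}\rfloor$. Consider the total weight of the papers above $x$ released for the last $k$ conferences. It is compound Poisson with bounded jumps, mean at least $\theta k-O(\sqrt k)$ and variance $\Theta(k)$. By the central limit theorem, it exceeds $\theta k+\sqrt k$ with probability bounded away from zero. By \eqref{eq:cap}, the expected number of pending papers above $x$ is therefore $\Omega(1/x)$. Integrating over $x$ gives $\mathrm{Loss}(T)=\Omega(\ln T)$.

\emph{Case 2: $\Lambda(0)<\theta$.} Choose $x\in(q_-,0)$ with $\Lambda(x)<\theta$. Suppose that $\mathrm{Loss}(T)=o(T)$ along a subsequence. Then $o(T)$ papers below $x$ are accepted in expectation, although such papers arrive at a linear rate. So, for each $\eps>0$, the list length tends to infinity in probability, uniformly over conferences in $[\eps T,T]$. By \eqref{eq:cap}, the expected accepted weight is $(\theta-o(1))T$. But it is at most $\Lambda(x)T+o(T)$, a contradiction. Hence $\mathrm{Loss}(T)=\Omega(T)$ in this case.
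\end{proof}

\section{Proofs in Section 6}\label{app:logistic}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
Suppose $G$ is logistic. The rejection odds of paper $i$ at conference $t$ are $w_i/\beta_t$, where $w_i=e^{-q_i/s}$ and $\beta_t=e^{(m-\tau_t)/s}$. Give paper $i$ an exponential amount of work $W_i$ with mean $w_i$. Give conference $t$ an exponential budget $B_t$ with mean $\beta_t$, all independently. The conference spends its budget on the listed papers in order, and accepts those whose work it completes.

Given the decisions so far, the remaining budget and the remaining amounts of work are independent exponentials with their original means. A paper that is reached is thus accepted with probability $\beta_t/(\beta_t+w_i)$, and a failure ends the conference. This is the law of the naive mechanism. Scores can be drawn conditionally on the decisions.

Let $D_i(t)$ be the work done on paper $i$ by time $t$. Memorylessness gives \eqref{eq:wald}. Inequality \eqref{eq:lindley} holds with $B_t$ in place of the indicator, with equality for the truthful strategy. The rest of the proof in Section~\ref{sec:suff} is unchanged.

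Conversely, suppose the truthful strategy is always optimal. Let conference $1$ use threshold $\tau'$, and let all later conferences use $\tau$. Write $p'$ for the acceptance probability under $\tau'$. Write $w'$ and $w$ for the rejection odds under $\tau'$ and $\tau$. Lemma~\ref{lem:flood} with $t_0=2$ and two papers $y>z$ gives
\[
p'_yw_y+p'_yp'_zw_z\ \ge\ p'_zw_z+p'_yp'_zw_y,
\]
that is, $w_y/w'_y\ge w_z/w'_z$. Exchanging $\tau$ and $\tau'$ gives equality. Hence $\ell=\log\frac{G}{1-G}$ has increments $\ell(x+h)-\ell(x)$ that do not depend on $x$. Being continuous and strictly increasing, $\ell$ is affine with positive slope, so $G$ is logistic.
\end{proof}

\end{document}
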